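# Learning versus a Single Pseudorandom Generator in Constant Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirahara and Nanashima (ITCS 2023) characterized *collections* of polynomial-stretch pseudorandom generators (PPRGs) in $\mathsf{NC}^0$ by the average-case hardness of learning from sparse examples. A collection needs a long public random index, and they left open the characterization of a *single* PPRG, which has no index.

We give such a characterization, with the same notion of security. For constant-depth parity decision trees, Fourier-sparse functions, and related classes, the following are equivalent:

- A single PPRG exists in uniform $\mathsf{NC}^0$.
- Active learning on explicit sparse example distributions, with $\mathsf{NC}^0$-samplable targets, is hard with a fixed-parameter tractable (FPT) number of queries.
- For some $\epsilon>0$, one such problem is hard with $n^{1+\epsilon}$ nonadaptive queries and advantage $n^{-\epsilon}$.

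We also extend their theorem on collections from advantage $n^{-a}$ with $a>1$ to every $a>0$. Our main tool is a deterministic transformation from weak PPRGs to PPRGs in $\mathsf{NC}^0$. The earlier transformation, due to Applebaum and Kachlon, is randomized and yields only a collection.

## 1 Introduction

Pseudorandomness makes learning hard [Val84], and problems that are hard to learn on average yield pseudorandomness [BFKL94]. We study this correspondence for polynomial-stretch pseudorandom generators (PPRGs) in $\mathsf{NC}^0$. Such a generator maps $N$ bits to $N^{1+\Omega(1)}$ bits, and each output bit reads a constant number of input bits. Its applications include cryptography with constant overhead [IKOS08] and indistinguishability obfuscation [JLS21].

Hirahara and Nanashima [HN22, Theorem 1] proved that a collection of PPRGs exists in $\mathsf{NC}^0$ if and only if certain simple classes are hard to learn from sparse examples with FPT sample complexity. Both sides of their equivalence involve a random setup.

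**The setup in cryptography.** The circuit of a collection is drawn at random and published. A single generator has a circuit that is printed deterministically. Finding a learning-theoretic characterization of a single PPRG in $\mathsf{NC}^0$ is stated as an open problem in [HN22, Section 1.2]. That paper obtains one only after adding XOR gates of unbounded fan-in.

**The setup in learning.** The hard example distribution of [HN22] is itself drawn at random before learning begins. In the usual distribution-specific setting it would be fixed.

We remove the setup from both sides. The resulting learning model is pool-based active learning.

### 1.1 Our Learning Model

A target $f\colon\{0,1\}^n\to\{0,1\}$ is drawn from a distribution whose binary representation is samplable in $\mathsf{NC}^0$. Examples are *sparse*, meaning that their Hamming weight is bounded by a constant. A polynomial-time learner sees some labels and then predicts the label of a fresh random example, the *challenge*. Its *advantage* is its success probability minus $1/2$.

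A *passive* learner, as in [HN22], receives random labeled examples. An *active* learner works with an *explicit* distribution: the uniform distribution on a list that is printed in deterministic polynomial time. Before seeing the challenge, it chooses which members of the list to have labeled. It cannot query outside the list. Some such restriction is necessary, since parity decision trees are learnable with unrestricted membership queries [KM93].

### 1.2 Our Results

Let $\mathscr C$ be one of the following classes, with parameter $k$:

- depth-$k$ decision trees with OR queries, or with $\mathrm{MOD}_p$ queries for a fixed $p\ge2$;
- $k$-Fourier-sparse functions;
- $k$-sparse $\mathbb F_2$-polynomials in the complemented variables (see Remark 1).

**Theorem 1** (informal)**.** *For every $a>0$, the following are equivalent:*

1. *A single PPRG exists in $\mathsf{NC}^0$.*
2. *$\mathscr C$ is not actively learnable on explicit sparse distributions with FPT queries and advantage $n^{-a}$.*
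3. *For some $\epsilon>0$, some such problem is not learnable with $n^{1+\epsilon}$ nonadaptive queries and advantage $n^{-\epsilon}$.*

The same tools strengthen the original theorem in its own model.

**Theorem 2** (informal)**.** *For every $a>0$, the following are equivalent:*

1. *A collection of PPRGs exists in $\mathsf{NC}^0$.*
2. *$\mathscr C$ is not passively learnable on sparse distributions samplable with shared randomness, with FPT samples and advantage $n^{-a}$.*
3. *For some $\epsilon>0$, some such problem is not learnable with $n^{1+\epsilon}$ samples and advantage $n^{-\epsilon}$.*

Theorem 1 of [HN22] is the equivalence of items 1 and 2 for $a>1$. Its proof needs the advantage to be smaller than the reciprocal of the number of samples. Theorem 2 has no such requirement.

Both theorems rest on a deterministic form of security amplification.

**Theorem 3** (informal)**.** *A single polynomial-stretch generator in $\mathsf{NC}^0$ with distinguishing advantage $n^{-\epsilon}$, for any $\epsilon>0$, yields a single PPRG in $\mathsf{NC}^0$.*

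**On the scope of the results.** As in [HN22], security means infinitely-often security against uniform adversaries. Our proof of Theorem 1 depends on this convention, whereas Theorem 3 also holds for security at all large lengths. The advantage we achieve is $n^{-\omega(1)}$ with a very slowly growing exponent. We do not show that a collection implies a single generator.

### 1.3 Related Work

The closest results are those of [HN22] and of Applebaum and Kachlon [AK19]. The latter sample unbalanced constant-degree expanders with negligible failure probability and use them to amplify weak local generators. Their graph is random, so the result is a collection even when the starting point is a single generator. The plan of running many copies and extracting from corresponding output positions goes back to Haitner, Reingold, and Vadhan [HRV13], and was made local in [App13; AK19]. We follow this plan with a deterministic mask.

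Explicit candidates are usually obtained by placing Goldreich's function [Gol11] on an expander. The results of [OST22; BLRS26] caution against inferring hardness from expansion alone. Daniely and Vardi [DV21] derive many hardness results for learning from Goldreich's generator on random hypergraphs.

We also use the following known ideas:

- Nisan–Wigderson designs [NW94], with reconstruction viewed as learning from queries [BFKL94; CIKK16];
- boosting arguments for hard-core sets and simulators [Imp95; TTV09; VZ12];
- extremal graphs defined by generic polynomials [BBK13], and the replacement of generic coefficients by rapidly growing powers [Str74];
- encoding short advice in the input length [Bar02].

## 2 Techniques

The direction from generators to hardness is the dualization argument of [HN22]. In the converse direction, their construction uses public randomness twice: to amplify security and to choose examples.

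### 2.1 Proof Techniques for Theorems 2 and 3

Write the outputs of $q^2$ independent copies of a weak generator as the rows of a matrix, where $q$ is a small power of $n$. Against a given distinguisher, each entry of a column can be simulated by a bit that is uniform except with probability $q^{-3}$. The exceptions are independent across rows, so a column has more than $r$ of them with probability at most $q^{-r}$.

It therefore suffices to add an $r$-wise independent mask to each column, for any unbounded $r$. We construct such a mask deterministically from $5q$ seed bits, with locality five.

### 2.2 Proof Techniques for Theorem 1

A Nisan–Wigderson design selects $m=n^{1+\epsilon/2}$ examples using a string $w$ of length $O(\log n)$. Hardness of active learning implies that each position is unpredictable for most $w$. This is too weak for a union bound over the $m$ positions.

We therefore XOR the label sequences of $t=O(1)$ independent targets, using strings $w_1,\dots,w_t$. A position is now predictable only if it is predictable for all $t$ strings, so some tuple is good at every position. The good tuple may depend on the adversary. However, there are only polynomially many tuples, and we give each one its own seed lengths.

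### Organization of the Paper

Section 3 contains the definitions. Section 4 proves Theorem 3, and Section 5 proves Theorems 1 and 2.

## 3 Preliminaries

Logarithms are binary, $e_i$ is the $i$-th unit vector, and $Y_{<i}$ is the prefix of $Y$ of length $i-1$. A map is *$d$-local* if each output bit depends on at most $d$ input bits. A family of maps is in $\mathsf{NC}^0$ if it is $O(1)$-local and a deterministic polynomial-time algorithm prints the input positions and truth table of each output bit. We let algorithms sample uniformly from lists of any length, since fair coins do this with exponentially small error.

### 3.1 Boolean Functions and Representations

A depth-$k$ decision tree is represented by one subset of $[n]$ for each internal node of the complete tree, and one bit for each leaf. A node applies OR, or $\mathrm{MOD}_p$, to the variables in its subset. Here $\mathrm{MOD}_p$ tests whether their sum is divisible by $p$.

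A $k$-Fourier-sparse function is represented by $k$ subsets and their Fourier coefficients, which are multiples of $2^{-\lceil\log k\rceil}$. A $k$-sparse polynomial in the complemented variables has the form $\sum_{j\le k}b_j\prod_{i\in M_j}(1+x_i)$, and is represented by the bits $b_j$ and sets $M_j$. All subsets are written as characteristic vectors.

**Remark 1.** The sparse-polynomial item of [HN22, Theorem 1] should be read with complemented variables. The product in the dual formula of [HN22, Section 4.3.1] equals $\prod_{i\notin M_j}(1+x_i)$. With ordinary monomials, a $k$-sparse polynomial agrees with a $kc$-junta on all inputs of weight at most $c$, so Occam's razor learns it with FPT samples.

### 3.2 Learning

**Definition 1** (sparse learning problem)**.** *A sparse learning problem for $\mathscr C$ consists of constants $k,c$, a target distribution $F_n$ on $\mathscr C^k_n$ whose representation is an $\mathsf{NC}^0$ function of uniform bits, and a distribution of examples of weight at most $c$.*

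- *The problem is* explicit *if a deterministic polynomial-time algorithm prints a list $(D_n(u))_{u\in\{0,1\}^\ell}$, where $\ell=O(\log n)$, and an example is $D_n(u)$ for uniform $u$. Repetitions in the list are allowed.*
- *The problem is* samplable with shared randomness *if examples are produced by a polynomial-time sampler from fresh coins and one random string common to all examples.*

*The target is independent of the examples.*

In [HN22] an example may exceed weight $c$ with negligible probability. Replacing such examples by $0^n$ changes success probabilities negligibly.

**Definition 2** (learning)**.** *A learner is a randomized polynomial-time algorithm with input $1^n$. A passive learner receives random labeled examples. An active learner, for an explicit problem, requests labels of members of the list. It is* nonadaptive *if it makes all its requests at once. Afterwards, the learner receives a fresh example $x$ and outputs a bit. It has advantage $\gamma$ if this bit equals $f(x)$ with probability at least $1/2+\gamma(n)$ for all sufficiently large $n$.*

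*A family of problems is learnable with FPT samples (or queries) if there is one constant $b$ such that every problem in the family has a learner using at most $n^b$ labels.*

This agrees with the definition in [HN22], because a factor that depends only on the parameters is at most $n$ for large $n$.

### 3.3 Pseudorandom Generators

**Definition 3.** *A family $G_N\colon\{0,1\}^N\to\{0,1\}^{m(N)}$ has* polynomial stretch *if $m(N)\ge N^{1+\Omega(1)}$. The advantage of a distinguisher is the absolute difference between its acceptance probabilities on $G_N(U_N)$ and on $U_{m(N)}$.*

*Such a family is a* PPRG *if no randomized polynomial-time algorithm has inverse-polynomial advantage for all sufficiently large $N$. It is* $\gamma$-weak *if no such algorithm has advantage greater than $\gamma(N)$ for all sufficiently large $N$. The* almost-everywhere *versions replace "all sufficiently large" by "infinitely many".*

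*In a* collection*, the circuit of $G_N$ is sampled in polynomial time and given to the distinguisher.*

**Fact 1** ([GGM86]; see [HN22, Theorem 6])**.** *If a PPRG exists in $\mathsf{NC}^0$, then for every constant $b$ there is one with at least $N^b$ output bits for all large $N$. The same holds for collections.*

## 4 Deterministic Amplification in Constant Parallel Time

**Theorem 3.** *Let $\epsilon>0$. If an $n^{-\epsilon}$-weak generator with polynomial stretch exists in $\mathsf{NC}^0$, then a PPRG exists in $\mathsf{NC}^0$. The same implication holds for the almost-everywhere versions.*

### 4.1 An Explicit Local Mask

**Lemma 1.** *There is a function $r(q)\to\infty$ with the following property. Given a power of two $q$, one can deterministically compute in time $\mathsf{poly}(q)$ a matrix $\Gamma_q\in\mathbb F_2^{q^2\times5q}$ with five ones per row, in which any $r(q)$ rows are linearly independent.*

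*Proof.* Write $q=2^\nu$. For an integer $r\ge1$, put
$$K=5r^2,\qquad E=10r^2+1,\qquad B=(KE)^K.$$
Let $r=r(q)$ be the largest integer with $B^K\le\nu$. Then $r(q)\to\infty$. For the finitely many $q$ with no such integer, set $r(q)=0$ and choose $\Gamma_q$ arbitrarily.

Construct $\mathbb F_q=\mathbb F_2(\omega)$ by exhaustive search for an irreducible polynomial of degree $\nu$. Let $\pi_1,\dots,\pi_5$ be the bivariate polynomials of degree less than $r$ in each variable whose $K$ coefficients, in a fixed order, are
$$\theta=(\omega,\ \omega^B,\ \omega^{B^2},\ \dots,\ \omega^{B^{K-1}}).$$
Index rows by $x\in\mathbb F_q^2$ and columns by $[5]\times\mathbb F_q$. Row $x$ has its ones in the columns $(l,\pi_l(x))$ for $l\in[5]$.

Suppose that the rows of distinct points $x_1,\dots,x_s$ sum to zero, where $1\le s\le r$. We will derive a polynomial equation of degree less than $\nu$ for $\omega$.

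*Linear equations for $\theta$.* For each $l$, partition the points according to the value of $\pi_l$. Every class has even size, so there are at most $s/2$ classes. Choose a representative of each class, and equate the value of $\pi_l$ at every other member to its value at the representative. Over all five polynomials, this gives $\rho$ homogeneous linear equations, where
$$2s<5s/2\le\rho\le5r.$$
Write them as $\Lambda(\mathbf x)\theta=0$, with $\mathbf x=(x_1,\dots,x_s)$. The entries of $\Lambda$ are polynomials over $\mathbb F_2$ of degree at most $2r$ in the $2s$ coordinates of the points.

The matrix $\Lambda(\mathbf x)$ has rank $\rho$. Indeed, for each point, a product of $s-1$ linear factors vanishes at the other points and not at that one. Polynomials of the allowed degrees can therefore take arbitrary values on the $s$ points, so the equations for each $l$ are independent. Different values of $l$ involve disjoint sets of coefficients.

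*A parametrization with fewer than $K$ variables.* Choose $\rho$ columns forming a submatrix $\Lambda_1$ that is invertible at $\mathbf x$, and let $\Lambda_2$ consist of the other columns. Split $\theta=(\theta',\theta'')$ accordingly. In characteristic two, we have $\Lambda_1(\mathbf x)\theta'=\Lambda_2(\mathbf x)\theta''$. Define
$$\Phi(\mathbf X,\mathbf b)=\big(\operatorname{adj}(\Lambda_1(\mathbf X))\,\Lambda_2(\mathbf X)\,\mathbf b,\ \ \det(\Lambda_1(\mathbf X))\,\mathbf b\big),$$
with its $K$ coordinates returned to their original order. Then
$$\theta=\Phi\big(\mathbf x,\ \theta''/\det\Lambda_1(\mathbf x)\big).$$
The coordinates of $\Phi$ are polynomials over $\mathbb F_2$ of degree at most $2r\rho+1\le E$ in $2s+K-\rho\le K-1$ variables.

*An equation for $\omega$.* The $B^K$ products $\prod_j\Phi_j^{d_j}$ with $0\le d_j<B$ have degree less than $KBE$. They lie in an $\mathbb F_2$-space of dimension at most $(KBE)^{K-1}<B^K$, so they are linearly dependent. Thus $Q\circ\Phi=0$ for some nonzero polynomial $Q$ over $\mathbb F_2$ of degree less than $B$ in each variable. In particular, $Q(\theta)=0$.

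By uniqueness of base-$B$ expansions, $Q(T,T^B,\dots,T^{B^{K-1}})$ is a nonzero polynomial in $\mathbb F_2[T]$. Its degree is less than $B^K\le\nu$, and it vanishes at $\omega$. This contradicts the choice of $\omega$. □

### 4.2 From Distinguishers to Predictors

A *source* is a circuit that samples a pair $(Z,Y)$, where $Z$ is public information and $Y\in\{0,1\}^m$. Put $L=q^2$. The *amplified source* draws independent pairs $(Z^1,Y^1),\dots,(Z^L,Y^L)$ and independent uniform vectors $v_1,\dots,v_m\in\mathbb F_2^{5q}$. It outputs $\mathbf Z=(Z^1,\dots,Z^L)$ and the columns
$$C_i=(Y_i^1,\dots,Y_i^L)+\Gamma_qv_i,\qquad i\in[m].$$

A *predictor* for the source is a pair $(i,g)$, where $g$ is a circuit with values in $[-1,1]$, such that
$$\mathbb E\big[(-1)^{Y_i}g(Z,Y_{<i})\big]\ge q^{-6}/8.$$
To *run* the predictor means to output $0$ with probability $(1+g(Z,Y_{<i}))/2$, and $1$ otherwise. The output equals $Y_i$ with probability at least $1/2+q^{-6}/16$.

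**Lemma 2.** *There is a randomized algorithm that takes a source, a randomized circuit $A$, and parameters $q,\alpha,n$, and outputs a pair $(i,g)$ or $\bot$. Its running time is polynomial in the circuit sizes and in $q,1/\alpha,n$. Except with probability $2^{-n}$, both of the following hold:*

1. *Any pair it outputs is a predictor.*
2. *If $A$ distinguishes the amplified source from $(\mathbf Z,U_{Lm})$ with advantage at least $\alpha$, and $\alpha\ge2mq^{-r(q)}$, then it outputs a pair.*

*Proof.* Let $\kappa$ be the largest power of two not exceeding $\alpha/(8mL)$. We run the procedure below for every $i\in[m]$, and output the first pair found. Write $W=(Z,Y_{<i})$ and $X=(-1)^{Y_i}$.

*Tests.* Given pairs $(W^1,X^1),\dots,(W^L,X^L)$, a test $T$ forms $\mathbf Z$ and the first $i$ columns using fresh masks. It fills the remaining columns with uniform bits and runs $A$.

For a function $g$ with values in $[-1,1]$, a *simulated pair* is $(W,\widetilde X)$, where $\widetilde X$ is a random sign with conditional mean $g(W)$. Let $p_j$ be the acceptance probability of $T$ on $j$ real pairs followed by $L-j$ simulated pairs, all independent.

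Let $\tau$ consist of a uniform $j\in[L]$, real pairs for the positions before $j$, simulated pairs for the positions after $j$, and the coins of $T$. Fixing $\tau$ leaves a Boolean function $T_\tau(W,X)$ of the $j$-th pair. Put
$$h_\tau(W)=T_\tau(W,1)-T_\tau(W,-1),\qquad \delta_\tau=\mathbb E\big[h_\tau(W)(X-g(W))\big].$$
The function $T_\tau$ is affine in $X$ with slope $h_\tau(W)/2$. Telescoping therefore gives
$$\mathbb E_\tau[\delta_\tau]=2(p_L-p_0)/L.\tag{1}$$

*The procedure.* Start with $g=0$, and repeat the following at most $\kappa^{-2}$ times.

- Estimate $\mathbb E|g(W)|$ to within $q^{-3}/4$. If the estimate is at least $3q^{-3}/4$, return $(i,g)$.
- Sample polynomially many $\tau$, and estimate each $\delta_\tau$ to within $\kappa$. If no estimate has absolute value at least $3\kappa$, give up.
- Otherwise, take one such $\tau$, and let $h=\pm h_\tau$ according to the sign of its estimate. Replace $g$ by $g+\kappa h$, clipped to $[-1,1]$.

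By Chernoff bounds, polynomially many samples ensure the following throughout all runs, except with probability $2^{-n}$. All estimates are accurate. Moreover, whenever $\Pr_\tau[|\delta_\tau|\ge4\kappa]\ge2\kappa$, one such $\tau$ is sampled. Assume that these events hold.

The string $\tau$ stores the *values* of the simulated pairs, so $h_\tau$ does not call $g$. Each update thus adds only polynomially many gates to $g$, and the running time is polynomial.

*Item 1.* An update satisfies $|h|\le1$ and $\mathbb E[h(X-g)]\ge2\kappa$. Clipping does not increase the distance to $X$. Hence each update decreases $\mathbb E(X-g)^2$ by at least $4\kappa^2-\kappa^2=3\kappa^2$. This quantity starts at $1$, so the limit on repetitions is never reached.

The invariant $\mathbb E(X-g)^2\le1$ also gives $2\,\mathbb E[Xg]\ge\mathbb E[g^2]$. When a pair is returned, we have $\mathbb E|g|\ge q^{-3}/2$, and so
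$$\mathbb E[Xg]\ge\tfrac12(\mathbb E|g|)^2\ge q^{-6}/8.$$

*Item 2.* Let $a_i$ be the acceptance probability of $A$ when the first $i$ columns are real and the rest are uniform. Fix $i$ with $|a_i-a_{i-1}|\ge\alpha/m$. We show that the run for this $i$ never gives up.

If the first step does not return, then $\mathbb E|g|\le q^{-3}$. Generate each simulated sign as follows. With probability $|g(W)|$, mark its row and use the sign of $g(W)$. Otherwise, use a uniform sign. Rows are marked independently, so the set $J$ of marked rows satisfies
$$\Pr[|J|>r(q)]\le(Lq^{-3})^{r(q)+1}\le q^{-r(q)}.$$

Condition on all the $W^j$ and on a set $J$ of size at most $r(q)$. By Lemma 1, $\Gamma_qv_i$ is uniform on $J$. Outside $J$, the simulated signs are uniform and independent of $v_i$. The whole $i$-th column is therefore uniform, and it is independent of the other masks. It follows that $|p_0-a_{i-1}|\le q^{-r(q)}$.

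Since $p_L=a_i$, we obtain $|p_L-p_0|\ge\alpha/(2m)$. By (1), $|\mathbb E_\tau\delta_\tau|\ge8\kappa$. As $|\delta_\tau|\le2$, this implies $\Pr_\tau[|\delta_\tau|\ge4\kappa]\ge2\kappa$. The second step thus finds an update. □

### 4.3 Generators for All Seed Lengths

**Lemma 3.** *Let $\beta>0$. Suppose that, given $1^n$ and a tag $\mathbf w$ of a prescribed length $O(\log n)$, one can print in deterministic polynomial time an $O(1)$-local map $H_{n,\mathbf w}$. Suppose that it has $s(n)\le\mathsf{poly}(n)$ inputs and, for large $n$, at least $n^\beta s(n)$ outputs.*

*Then there are a polynomial-stretch family $G$ in $\mathsf{NC}^0$ and an efficient assignment $N\mapsto(n,\mathbf w)$ with $N=n^{\Theta(1)}$ such that:*

1. *Every pair $(n,\mathbf w)$ with $n$ large is assigned to some $N$.*
2. *A distinguisher for $G_N$ with advantage $\alpha$ efficiently yields one for $H_{n,\mathbf w}$ with advantage at least $\alpha/N$.*

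*If the maps have a public random index, the same holds with $G$ a collection.*

*Proof.* Choose an integer $e\ge1$ such that, for large $n$, both $s(n)$ and the number of tags are at most $n^e$. The interval $n^{e+1}\le N<(n+1)^{e+1}$ contains at least $n^e$ lengths. Assign the tags to these lengths cyclically.

Let $G_N$ run $\lfloor N/s(n)\rfloor$ copies of $H_{n,\mathbf w}$ on disjoint parts of its seed, with independent indices in the case of a collection. Its output length is at least $Nn^\beta/2=N^{1+\Omega(1)}$. For item 2, place the given string at a random copy, fill the earlier copies with generated strings, and fill the later ones with uniform strings. The differences between consecutive hybrids telescope. □

**Common parameters.** In each application, $0<\epsilon<1$, the length $m$ is polynomial with $m\ge n^{1+\epsilon/2}$, and, given $Z$, the string $Y$ is an $O(1)$-local function of $O(n)$ uniform bits. We let $q$ be the largest power of two not exceeding $n^{\epsilon/12}$.

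The amplified source is then an $O(1)$-local map with index $\mathbf Z$. It has $O(q^2n)+5qm$ inputs and $q^2m$ outputs, so Lemma 3 applies with $\beta=\epsilon/13$. Since $mq^{-r(q)}$ is negligible, Lemma 2 applies to every inverse-polynomial $\alpha$ for large $n$. Running the resulting predictor gives advantage at least
$$q^{-6}/16\ge n^{-\epsilon/2}/16.\tag{2}$$

*Proof of Theorem 3.* Decrease $\epsilon$ so that $\epsilon<1$ and the weak generator $G'$ has at least $n^{1+\epsilon}$ outputs. Take $Z$ to be empty and $Y=G'(U_n)$. Let $G$ be obtained by amplification and Lemma 3, with the empty tag.

Suppose that an adversary has advantage at least $N^{-b}$ on some set of lengths. We build a distinguisher for $G'_n$. On input $y$, apply Lemmas 3 and 2 to the adversary at every length $N$ assigned to $n$, with $\alpha=N^{-b-1}$. Run the first pair $(i,g)$ found on $y_{<i}$, and accept if the result is $y_i$. If no pair is found, toss a coin.

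A uniform $y$ is accepted with probability exactly $1/2$. If $n$ is large and the adversary succeeds at some length assigned to $n$, then by (2) a generated $y$ is accepted with probability at least
$$\tfrac12+n^{-\epsilon/2}/16-\mathsf{poly}(n)2^{-n}>\tfrac12+n^{-\epsilon}.$$
Success at all large $N$ thus gives success at all large $n$, and success at infinitely many $N$ gives success at infinitely many $n$. This proves both versions. □

## 5 Learning vs. PPRGs in Constant Parallel Time

Let $\mathscr C$ be any of the classes in Section 3.1 or, more generally, any admissible class as defined below.

**Theorem 1.** *For every $a>0$, the following are equivalent:*

1. *A PPRG exists in $\mathsf{NC}^0$.*
2. *For every $b>0$, some explicit sparse problem for $\mathscr C$ has no active learner with $n^b$ queries and advantage $n^{-a}$.*
3. *For some $\epsilon\in(0,1)$, some explicit sparse problem for $\mathscr C$ has no nonadaptive active learner with $n^{1+\epsilon}$ queries and advantage $n^{-\epsilon}$.*

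**Theorem 2.** *For every $a>0$, the following are equivalent:*

1. *A collection of PPRGs exists in $\mathsf{NC}^0$.*
2. *For every $b>0$, some sparse problem for $\mathscr C$ samplable with shared randomness has no passive learner with $n^b$ samples and advantage $n^{-a}$.*
3. *For some $\epsilon\in(0,1)$, some such problem has no passive learner with $n^{1+\epsilon}$ samples and advantage $n^{-\epsilon}$.*

In both theorems, item 2 implies item 3 by taking $b=2$ and $\epsilon=\min\{a,1/2\}$. Theorems 4–6 give the remaining implications.

### 5.1 Admissible Classes

The following conditions play the role of the junta-sparse dualization in [HN22].

**Definition 4.** *A parameterized class $\mathscr C$ is* admissible *if it has the following two properties.*

1. *(Local evaluation.) For fixed $k$ and $c$, functions $f\in\mathscr C_n^k$ have representations of a common length $O(n)$. Given $x$ of weight at most $c$, one can compute in polynomial time $O(1)$ positions of the representation and a table that gives $f(x)$ from the bits in those positions.*
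2. *(Embedding.) For every $P\colon\{0,1\}^d\to\{0,1\}$, there are $k$ and an $\mathsf{NC}^0$ map sending each nonzero $s\in\{0,1\}^{\lfloor n/d\rfloor}$ to a function $f_s\in\mathscr C_n^k$ such that, for all $i_1,\dots,i_d$,*
$$f_s(e_{i_1}\circ\cdots\circ e_{i_d}\circ0\cdots0)=P(s_{i_1},\dots,s_{i_d}).$$
*Here each unit vector has length $\lfloor n/d\rfloor$.*

An $\mathsf{NC}^0$ target sampler with $O(n)$ outputs reads only $O(n)$ of its random bits, and we discard the others. By local evaluation, the label of any given sparse example is then an efficiently constructible $O(1)$-local function of an $O(n)$-bit seed.

### 5.2 Meta-Theorems

Throughout this subsection, $\mathscr C$ is admissible. The first proof follows [HN22, Theorem 8].

**Theorem 4** (PPRG ⇒ hardness of learning)**.** *In each of Theorems 1 and 2, item 1 implies item 2.*

*Proof.* We first treat a single generator. Fix $a$ and $b$. By Fact 1 and truncation, there is a $d_0$-local PPRG $G$ whose output length $M$ is a power of two with $M\ge N^{a+b+1}$.

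Put $d=d_0+2^{d_0}$. Let $P(z,T)=T[z]$ be the predicate that looks up a $d_0$-bit string $z$ in a truth table $T$. For example size $n$, set $N=\lfloor n/d\rfloor-2$. The target is $f_s$, where $s=\sigma\circ0\circ1$ and $\sigma\in\{0,1\}^N$ is uniform.

For each output position $u$ of $G_N$, define an example $D_n(u)$ of weight $d$. Its first $d_0$ unit vectors point to the seed bits read by output $u$. The others point to the last two cells of $s$, so as to spell out the truth table of that output. This is an explicit sparse problem, and
$$f_s(D_n(u))=G_N(\sigma)_u.$$

Suppose that it has a learner with $n^b$ queries and advantage $n^{-a}$. Given $y\in\{0,1\}^M$, run the learner with $n=d(N+2)$, enforcing its time and query bounds. Answer a query $x$ by $y_u$, where $u$ is the first position with $D_n(u)=x$. Then choose $u^*$ uniformly, present the challenge $D_n(u^*)$, and accept if the prediction equals $y_{u^*}$.

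A generated $y$ is accepted with probability at least $1/2+n^{-a}$. For uniform $y$, the bit $y_{u^*}$ is independent of the learner's view unless position $u^*$ was used in an answer. The acceptance probability is then at most $1/2+n^b/M=1/2+o(n^{-a})$. This breaks $G$ at all large lengths, a contradiction.

For a collection, the shared randomness selects $G$ and hence the list. A passive sample is simulated as $(D_n(u),y_u)$ for uniform $u$, and the same calculation applies. □

**Theorem 5** (hardness of active learning ⇒ single PPRG)**.** *Let $\epsilon\in(0,1)$. If an explicit sparse problem for $\mathscr C$ has no nonadaptive active learner with $n^{1+\epsilon}$ queries and advantage $n^{-\epsilon}$, then a PPRG exists in $\mathsf{NC}^0$.*

*Proof.* Let $(D(u))_{u\in\{0,1\}^\ell}$ be the list of examples, and let $F$ be the target distribution. Set
$$m=\lceil n^{1+\epsilon/2}\rceil,\qquad\lambda=\lceil(\epsilon/4)\log n\rceil,\qquad t=\lceil8/\epsilon\rceil.$$
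For large $n$, we have $m\le n^2$ and hence $m^{-1/t}\ge n^{-\epsilon/4}$.

*The design.* Since $\ell=O(\log n)$, there is an integer constant $R$ with $m2^\ell R^{-\lambda}<1$. A random word in $[R]^\ell$ agrees with a given word in at least $\lambda$ positions with probability at most $2^\ell R^{-\lambda}$. A greedy search through the $R^\ell=\mathsf{poly}(n)$ words therefore finds $m$ words that pairwise agree in fewer than $\lambda$ positions.

Let $S_1,\dots,S_m\subseteq[\ell]\times[R]$ be the graphs of these words. Then $|S_i|=\ell$, and $2^{|S_i\cap S_j|}\le n^{\epsilon/4}$ for $i\ne j$. Put $\Omega=\{0,1\}^{[\ell]\times[R]}$, a set of polynomial size.

*The generator.* For a tag $\mathbf w=(w_1,\dots,w_t)\in\Omega^t$, define a source with empty $Z$. It draws independent targets $f_1,\dots,f_t\leftarrow F$ and outputs
$$Y_i=\bigoplus_{l=1}^t f_l\big(D(w_l|_{S_i})\big),\qquad i\in[m].\tag{3}$$
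This is an $O(1)$-local function of $O(n)$ uniform bits, and its circuit is computable deterministically from $(1^n,\mathbf w)$. Let $H_{n,\mathbf w}$ be its amplification with the common parameters. Tags have length $tR\ell=O(\log n)$, so Lemma 3 gives a single polynomial-stretch family $G$ in $\mathsf{NC}^0$.

Suppose that an adversary has inverse-polynomial advantage against $G$ at all large lengths. We construct a learner.

*Preprocessing.* By Lemma 3, for large $n$ we have a distinguisher with inverse-polynomial advantage for $H_{n,\mathbf w}$ for *every* tag $\mathbf w$. The learner applies Lemma 2 to each tag. This needs no queries, since the learner can sample targets itself. Except with probability $\mathsf{poly}(n)2^{-n}$, it obtains a predictor $(i(\mathbf w),g_{\mathbf w})$ for every tag. Fix such an outcome, which is independent of the unknown target $f$.

Let $\mathcal B_i\subseteq\Omega$ be the set of strings that occur as a component of some tag $\mathbf w$ with $i(\mathbf w)=i$. Every tag $\mathbf w$ lies in $(\mathcal B_{i(\mathbf w)})^t$, so
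$$\sum_{i=1}^m|\mathcal B_i|^t\ge|\Omega|^t.$$
The learner chooses $i$ with $|\mathcal B_i|/|\Omega|\ge m^{-1/t}$.

Fix the coordinates outside $S_i$, and write $w(u)$ for the string obtained by placing $u\in\{0,1\}^\ell$ on $S_i$. By averaging, the fixed coordinates can be chosen so that
$$\mathcal U=\{u:w(u)\in\mathcal B_i\}$$
has density at least $m^{-1/t}\ge n^{-\epsilon/4}$. The learner finds such a choice by exhaustive search.

*Queries.* The learner requests the labels of $D(w(u)|_{S_j})$ for all $j<i$ and all $u$. For fixed $j$, the string $w(u)|_{S_j}$ depends only on the bits of $u$ placed on $S_i\cap S_j$. There are therefore at most $mn^{\epsilon/4}\le n^{1+\epsilon}$ distinct queries. They are made at once, before the challenge arrives.

*Prediction.* Given a challenge $x$, the learner chooses $u$ uniformly subject to $D(u)=x$. Over the choice of $x$, this $u$ is uniform and independent of $f$. If $u\notin\mathcal U$, the learner outputs a random bit.

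Otherwise, it takes the first tag $\mathbf w$ and index $l$ with $i(\mathbf w)=i$ and $w_l=w(u)$. It regards $f$ as $f_l$ in (3), and samples the other $t-1$ targets itself. The answers to its queries now determine $Y_{<i}$. The learner runs $g_{\mathbf w}$ to predict $Y_i$, and XORs out the $t-1$ known terms. The result is its guess for $f(D(u))=f(x)$.

For each fixed $u\in\mathcal U$, the $t$ targets are independent samples from $F$, so the guarantee (2) applies. The overall advantage is at least
$$n^{-\epsilon/4}\cdot n^{-\epsilon/2}/16-\mathsf{poly}(n)2^{-n}\ge n^{-\epsilon}$$
for all large $n$. This contradicts the hypothesis, so $G$ is a PPRG. □

**Theorem 6** (hardness of passive learning ⇒ collection of PPRGs)**.** *In Theorem 2, item 3 implies item 1.*

*Proof.* Put $m=\lfloor n^{1+\epsilon}\rfloor$. The source draws the shared randomness, examples $Z=(x_1,\dots,x_m)$, and a target $f$. It sets $Y_i=f(x_i)$. Amplify this source with the common parameters, and apply Lemma 3 with the empty tag. The result is a polynomial-stretch collection in $\mathsf{NC}^0$ whose circuit is computed from the examples.

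An adversary that succeeds at all large lengths yields, by Lemmas 3 and 2, a predictor $(i,g)$ for every large $n$, except with probability $2^{-n}$. The learner computes this predictor, draws $m-1$ labeled examples, and inserts its challenge at position $i$.

Given the shared randomness, all $m$ examples are independent and identically distributed. The examples and their labels thus have exactly the distribution of the source, and the learner knows $(Z,Y_{<i})$. By (2), running the predictor gives advantage at least $n^{-\epsilon/2}/16-2^{-n}\ge n^{-\epsilon}$ for large $n$, a contradiction. □

### 5.3 Admissibility of the Concept Classes

The next lemma completes the proofs of Theorems 1 and 2.

**Lemma 4.** *Every class in Section 3.1 is admissible.*

*Proof.* For fixed $k$, each representation consists of $O(1)$ subsets of $[n]$ and $O(1)$ further bits. The value $f(x)$ is determined by those further bits and by the intersections of the subsets with the support of $x$. This proves local evaluation.

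For the embedding, divide the coordinates into $d$ blocks of length $\lfloor n/d\rfloor$, leaving any remainder unused. Let $V_l$ be the subset of block $l$ with characteristic vector $s$. The example $e_{i_1}\circ\cdots\circ e_{i_d}\circ0\cdots0$ has exactly $s_{i_l}$ ones in $V_l$.

- *Decision trees.* Every node at level $l$ queries $V_l$. An OR query returns $s_{i_l}$, and a $\mathrm{MOD}_p$ query returns its complement. Label the leaves according to $P$.
- *Fourier-sparse functions.* Apply $P$ to the parities of the variables in $V_1,\dots,V_d$. The Fourier expansion has at most $2^d$ terms, with fixed coefficients, on the sets $\bigcup_{l\in I}V_l$ for $I\subseteq[d]$.
- *Sparse polynomials.* Write $P(z)=\sum_{I\subseteq[d]}b_I\prod_{l\in I}(1+z_l)$, and replace $1+z_l$ by $\prod_{j\in V_l}(1+x_j)$.

In each case, every bit of the representation is a constant or a bit of $s$. Hence the map $s\mapsto f_s$ is in $\mathsf{NC}^0$. □
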